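# Characterizations of primal-dual stability in infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs posed in an infinite dimensional Banach space, together with their Haar duals, under uniform perturbations of the data. Goberna, López, Ridolfi and Vera de Serio distinguished seven scenarios, according to which data may be perturbed, and gave partial descriptions of the problems whose primal-dual consistency, or inconsistency, is stable. We characterize both properties in all seven scenarios, with no assumption on the data, and compute the exact radii of stability. In particular, dual consistency is never stable if the constraint functionals may be perturbed, unless the objective is fixed and equal to zero. We also characterize the problems whose duality gap remains infinite under small perturbations, in the four scenarios that those authors left open, and determine the corresponding radius up to a factor of 3. This property cannot, in general, be decided from the objective and the convex hull of the constraint coefficients.

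**Keywords** Linear programming · Infinite dimensions · Primal-dual stability · Distance to ill-posedness · Duality gap

## 1 Introduction

Let $X$ be an infinite dimensional real Banach space and let $T$ be an infinite index set. Each triplet $\theta=(a,b,c)\in (X^*)^T\times\mathbb R^T\times X^*$ defines a problem of linear infinite programming (LIP),

$$P:\quad \inf_{x\in X}\{\langle c,x\rangle:\ \langle a_t,x\rangle\ge b_t,\ t\in T\},$$

and its *Haar dual*

$$D:\quad \sup_{\lambda\in\mathbb R^{(T)}_+}\Big\{\sum_{t\in T}\lambda_tb_t:\ \sum_{t\in T}\lambda_ta_t=c\Big\},$$

where $\mathbb R_+^{(T)}$ is the cone of nonnegative functions on $T$ with finite support. Let $\Theta$ be the space of parameters. We write $\Theta_{cc}$ for the set of those for which $P$ and $D$ are both consistent, and $\Theta_{ii}$ for the set of those for which both are inconsistent. The interiors of these sets consist of the *primal-dual stable* parameters. The interior of $\Theta\setminus\Theta_{cc}$ consists of the parameters around which the duality gap is identically $+\infty$.

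Much is known in linear semi-infinite programming (LSIP), where $X=\mathbb R^n$. Primal-dual stability is studied in [9,12], and the stability of the duality gap in [8]. Renegar's distance to ill-posedness [14] was computed for semi-infinite systems in [2], by means of the so-called hypographical set. The papers [3,4,10] describe, for perturbations of all the data, the problems that lie on the boundaries of both the consistent and the solvable problems. For conic programs, the boundary of the set of primal-dual feasible instances is characterized in [11]. In Banach spaces, the stability of the primal feasible set is analyzed in [1].

Primal-dual stability in LIP was taken up by Goberna, López, Ridolfi and Vera de Serio [7], who considered the seven scenarios of Table 1 below. Their work leaves three questions unsettled.

1. When $a$ may be perturbed, [7, Theorem 12] gives only necessary conditions for $\theta\in\operatorname{int}\Theta_{cc}$, unless $c=\mathbf 0$ is fixed.
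2. When $a$ may be perturbed, [7, Theorem 13] describes $\operatorname{int}\Theta_{ii}$ only for bounded $a$ and $\sup_tb_t=+\infty$. When $b$ may be perturbed and $a$ is fixed, it requires $\inf_tb_t>0$.
3. The description of $\operatorname{int}(\Theta\setminus\Theta_{cc})$ when $a$ may be perturbed is posed as an open problem in [7, Section 7].

We answer all three. Theorem 8 characterizes $\operatorname{int}\Theta_{cc}$ and $\operatorname{int}\Theta_{ii}$ for arbitrary data in every scenario, and gives the exact radii of stability. It shows that $\operatorname{int}\Theta_{cc}$ is empty in all the cases of the first question.

Theorem 11 solves the third question for arbitrary data, and estimates the distance to $\Theta_{cc}$ within a factor of 3. Theorem 12 splits this criterion into separate conditions when $c$ may also be perturbed or $a$ is bounded. Corollary 13 expresses them through convex hulls when $a$ and $b$ are bounded and may both be perturbed. The closest antecedents of these last two results are the finite dimensional ones in [3,4,10].

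Section 2 fixes the notation. Section 3 shows how dual consistency is lost in infinite dimensions. Sections 4 and 5 treat the primal and the dual problem separately, and Sect. 6 treats them together. Section 7 deals with the duality gap.

## 2 Preliminaries

We denote by $\mathbb B$ the closed unit ball of $X^*$, and give $X^*\times\mathbb R$ the maximum norm. The symbols $\operatorname{int}$ and $\operatorname{cl}$ refer to the norm topology, and $\operatorname{cl}^*$ to the weak\* topology. Distances are denoted by $d$. For sets of positive numbers we put $\inf\emptyset=+\infty$ and $\sup\emptyset=0$. For each $x\in X$ we fix $j(x)\in\mathbb B$ with $\langle j(x),x\rangle=\|x\|$.

Given $\lambda\in\mathbb R_+^{(T)}$ and a family $p=(p_t)_{t\in T}$ of vectors or scalars, we write $|\lambda|:=\sum_t\lambda_t$ and $p(\lambda):=\sum_t\lambda_tp_t$. Let $S:=\{\mu\in\mathbb R_+^{(T)}:|\mu|=1\}$ and

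$$\operatorname{conv}(a):=\{a(\mu):\mu\in S\},\qquad \operatorname{conv}(a,b):=\{(a(\mu),b(\mu)):\mu\in S\},$$

$$\operatorname{cone}(a):=\{a(\lambda):\lambda\in\mathbb R_+^{(T)}\}.$$

We encode a scenario by three numbers $\alpha,\beta,\gamma\in\{0,1\}$, which equal $1$ when $a$, $b$, $c$, respectively, may be perturbed.

**Table 1** The seven scenarios, numbered as in [7]

| Scenario | Perturbable data | $(\alpha,\beta,\gamma)$ |
|---|---|---|
| 1 | $(a,b,c)$ | $(1,1,1)$ |
| 2 | $(a,b)$ | $(1,1,0)$ |
| 3 | $(a,c)$ | $(1,0,1)$ |
| 4 | $(b,c)$ | $(0,1,1)$ |
| 5 | $a$ | $(1,0,0)$ |
| 6 | $b$ | $(0,1,0)$ |
| 7 | $c$ | $(0,0,1)$ |

In each scenario, $\Theta$ consists of the triplets that agree with the nominal one in the fixed data, and it carries the extended distance of uniform convergence. We call $(a',b',c')$ an *$\varepsilon$-perturbation* of $\theta$ if its distance to $\theta$ is at most $\varepsilon$, that is,

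$$\sup_t\|a'_t-a_t\|\le\alpha\varepsilon,\qquad \sup_t|b'_t-b_t|\le\beta\varepsilon,\qquad \|c'-c\|\le\gamma\varepsilon.$$

The sets $\Pi_c$ and $\Pi_i$ contain the parameters with consistent and inconsistent primal problem, respectively. The sets $\Delta_c$ and $\Delta_i$ are their dual analogues, so $\theta\in\Delta_c$ if and only if $c\in\operatorname{cone}(a)$. We put $\Theta_{pq}:=\Pi_p\cap\Delta_q$ for $p,q\in\{c,i\}$.

Following [2,3], we associate with $\theta$ the lower semicontinuous convex function

$$f(x):=\sup_{t\in T}\,(b_t-\langle a_t,x\rangle),$$

the weak\* closed *hypographical set*

$$G:=\operatorname{cl}^*\big(\operatorname{conv}(a,b)+\{\mathbf 0\}\times\mathbb R_-\big),$$

and the sets $Z^\pm:=\operatorname{conv}(\{a_t:t\in T\}\cup\{\pm c\})$. For $\varepsilon>0$ we also define

$$F_\varepsilon:=\{x\in X: f(x)\le\varepsilon(\alpha\|x\|+\beta)\}.$$

The next lemma collects standard facts. Statement (ii) is a version of the Oettli–Prager criterion [13].

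**Lemma 1**

(i) *If $f\not\equiv+\infty$, then $(u,r)\in G$ if and only if $f(x)+\langle u,x\rangle\ge r$ for all $x\in X$.*

(ii) *A point $x$ is feasible for some $\varepsilon$-perturbation of $\theta$ if and only if $x\in F_\varepsilon$.*

(iii) *Let $h:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $\eta>0$. If $h(x)>\eta\|x\|$ for all $x$, then $h\ge\delta(1+\|\cdot\|)$ for some $\delta>0$.*

*Proof* (i) The pairs satisfying the inequality form a weak\* closed convex set containing every $(a_t,r)$ with $r\le b_t$. Hence this set contains $G$. Conversely, if $(u,r)\notin G$, separation gives $(x,s)\in X\times\mathbb R$ with

$$sr-\langle u,x\rangle>\sup_{(v,q)\in G}(sq-\langle v,x\rangle).$$

Necessarily $s\ge0$. The strict inequality persists if we add to $(x,s)$ a small positive multiple of $(x_0,1)$, where $f(x_0)<+\infty$. So we may assume $s=1$, and then $r-\langle u,x\rangle>f(x)$.

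(ii) If $x$ is feasible for an $\varepsilon$-perturbation, then

$$b_t-\langle a_t,x\rangle\le (b_t-b_t')+\langle a'_t-a_t,x\rangle\le\varepsilon(\beta+\alpha\|x\|)\quad\text{for all } t.$$

For the converse, take $a'_t=a_t+\alpha\varepsilon j(x)$ and $b'_t=b_t-\beta\varepsilon$.

(iii) Since $h(\mathbf 0)>0$, there is $r>0$ such that $h(x)\ge r$ whenever $\|x\|\le r$. Take $\delta=\min\{1,\eta\}\,r/(1+r)$. □

## 3 Dual consistency is fragile in infinite dimensions

Examples 8 and 9 in [7] show that $c\in\operatorname{int}\operatorname{cone}(a)$ does not imply dual stability in LIP. In fact, this condition protects against perturbations of $a$ along any finite dimensional subspace, while for $c\neq\mathbf 0$ no condition protects against perturbations along an infinite dimensional one.

**Proposition 2** (Perturbations along a subspace) *Let $c\ne\mathbf 0$ and let $V$ be a linear subspace of $X^*$. The following statements are equivalent:*

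(i) *There is $\varepsilon>0$ such that $c\in\operatorname{cone}(a+e)$ for all $e\in(V\cap\varepsilon\mathbb B)^T$.*

(ii) *$\dim V<\infty$, $c\in\operatorname{cone}(a)$ and $V\subset\operatorname{cone}(a)-\mathbb R_+c$.*

*Proof* (i) ⇒ (ii) Suppose that $\dim V=\infty$. Using a Hamel basis, choose a linear functional $\varphi$ on $X^*$ that is unbounded on $V\cap\mathbb B$. After adding a continuous functional, we may assume $\varphi(c)\neq0$. The set $\varphi(V\cap\varepsilon\mathbb B)$ is convex, symmetric and unbounded, so it equals $\mathbb R$. Hence there are $e_t\in V\cap\varepsilon\mathbb B$ with $\varphi(a_t+e_t)=0$ for all $t$. Then $c\notin\operatorname{cone}(a+e)$, a contradiction.

The choice $e=0$ gives $c\in\operatorname{cone}(a)$. Given $v\in V\cap\varepsilon\mathbb B$, take $e_t=-v$ for all $t$, as in the proof of [7, Proposition 7]. Then $c=a(\lambda)-|\lambda|v$ for some $\lambda\ne0$, so $v\in\operatorname{cone}(a)-\mathbb R_+c$.

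(ii) ⇒ (i) We may assume $V\ne\{\mathbf 0\}$. Let $v_1,\dots,v_m$ be the vectors of a basis of $V$ together with their opposites. By (ii), for some small $\delta>0$ we can write $c+\delta v_k=a(\lambda^k)$ with $\lambda^k\in\mathbb R_+^{(T)}$, $k=1,\dots,m$. The convex hull of the $\delta v_k$ contains $V\cap r\mathbb B$ for some $r>0$.

Choose $\varepsilon>0$ with $\varepsilon\max_k|\lambda^k|<r$, and let $e\in(V\cap\varepsilon\mathbb B)^T$. Every norm-one functional on $V$ is at most $-r$ at some $\delta v_k$, and is therefore negative at $\delta v_k+e(\lambda^k)$. By separation, $\mathbf 0$ is a convex combination of the latter points. Thus $c$ is a convex combination of the points $(a+e)(\lambda^k)$. □

Moreover, dual consistency can be destroyed without changing the state of the primal problem.

**Proposition 3** (Loss of dual consistency) *Let $c\ne\mathbf 0$ and $\varepsilon>0$. There is $a'$ such that $\sup_t\|a'_t-a_t\|\le\varepsilon$, $c\notin\operatorname{cone}(a')$, and the primal problem of $(a',b,c)$ is consistent if and only if that of $(a,b,c)$ is.*

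*Proof* If $P$ has a feasible point $x$, apply Proposition 2 with $V=\{u:\langle u,x\rangle=0\}$. If $f\equiv+\infty$, apply it with $V=X^*$ and use Lemma 1(ii).

Now let $P$ be inconsistent and $f\not\equiv+\infty$. We make finitely many successive perturbations of $a$, each as small as we wish. Since $\mathbf 0$ is infeasible, $b_s>0$ for some $s\in T$. Replacing every $a_t$ by $a_t-\eta a_s$, with $0<\eta<1$, changes $f$ into

$$f+\eta\langle a_s,\cdot\rangle\ \ge\ (1-\eta)f+\eta b_s\ \ge\ \eta b_s.$$

So we may assume that $m:=\inf f>0$. Let $G_M$ be the intersection of $G$ with the closed ball of radius $M$ centered at the origin.

*Case 1: some $G_M$ spans an infinite dimensional space.* Choose $(u_n,r_n)\in G_M$ such that $c,u_1,u_2,\dots$ are linearly independent. Choose a linear functional $\varphi$ on $X^*$ with $\varphi(c)=-1$ and $\varphi(u_n)=-n$. For $0<\delta<1$ put $a'_t:=a_t-\delta u_{n(t)}$, where $n(t)$ is so large that $\varphi(a'_t)\ge0$. Then $c\notin\operatorname{cone}(a')$.

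Suppose that $x$ is feasible for $(a',b)$. Then $f(x)\le\delta\sup_n\langle -u_n,x\rangle<+\infty$. By Lemma 1(i), $\langle-u_n,x\rangle\le f(x)+M$ for all $n$. Hence $(1-\delta)m\le(1-\delta)f(x)\le\delta M$, which is impossible for small $\delta$.

*Case 2: every $G_M$ spans a finite dimensional space.* The norm closure of $\operatorname{conv}(a,b)+\{\mathbf 0\}\times\mathbb R_-$ then meets each closed ball in a compact set. By the Krein–Šmulian theorem [5] (a convex subset of a dual Banach space is weak\* closed if its intersections with closed balls are), this closure equals $G$. Since $(\mathbf 0,m)\in G$, there is $\mu\in S$ with $b(\mu)>0$ and $\|a(\mu)\|$ arbitrarily small. Subtracting $a(\mu)$ from every $a_t$, we may assume that

$$a(\mu)=\mathbf 0,\qquad b(\mu)>0.\tag{1}$$

Let $W:=\operatorname{span}\{a_t:\mu_t>0\}$. If $c\in W$, choose $v\in X$ with $\langle c,v\rangle=1$ and a small $w\in X^*\setminus W$. Replace $a_t$ by $a_t+\langle a_t,v\rangle w$ whenever $\mu_t>0$. This preserves (1), and the new span $\{u+\langle u,v\rangle w:u\in W\}$ does not contain $c$. So we may assume that $c\notin W$.

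Take a discontinuous linear functional $\varphi$ on $X^*$ that vanishes on $W$ and has $\varphi(c)=1$. Its kernel is dense, so we can move each $a_t$ with $\mu_t=0$ into it by a uniformly small perturbation. The resulting dual problem is inconsistent, and so is the primal one, by (1). □

## 4 Primal stability

The distance formulas of this section extend those of [2], which concern perturbations of $(a,b)$ in LSIP. The last assertion of Proposition 4 is a reformulation of [7, Proposition 4]. Indeed, by Lemma 1(i), for $\theta\in\Pi_c$ the condition $(\mathbf 0,0)\notin G$ is the strong Slater condition $\inf f<0$.

**Proposition 4** (The interior of $\Pi_c$) *If $\theta\in\Pi_c$, then*

$$d(\theta,\Pi_i)=\inf\{\varepsilon>0:\ \text{there is }(u,r)\in G\text{ with }\|u\|\le\alpha\varepsilon,\ r>-\beta\varepsilon\}.\tag{2}$$

*Consequently, $\theta\in\operatorname{int}\Pi_c$ holds if and only if $(\mathbf 0,0)\notin G$ in Scenarios 1, 2, 4 and 6; if and only if $(\mathbf 0,0)\notin G$ or $\sup_tb_t\le0$ in Scenarios 3 and 5; and always in Scenario 7.*

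*Proof* Given $(u,r)$ as in (2), put $a'_t=a_t-u$ and $b'_t=b_t+\beta\varepsilon$. This $\varepsilon$-perturbation is primal inconsistent, because its supremum function is $f+\langle u,\cdot\rangle+\beta\varepsilon\ge r+\beta\varepsilon>0$.

Conversely, suppose that some $\varepsilon$-perturbation is primal inconsistent, and let $\varepsilon'>\varepsilon$. Then $(\alpha,\beta)\ne(0,0)$ and $f+\varepsilon(\alpha\|\cdot\|+\beta)>0$ on $X$. It follows that

$$m:=\inf_X\,(f+\alpha\varepsilon'\|\cdot\|)>-\beta\varepsilon'.$$

This is immediate for $\beta=1$, and follows from Lemma 1(iii) for $\beta=0$. The proper convex function $f$ majorizes the continuous concave function $m-\alpha\varepsilon'\|\cdot\|$. By the sandwich theorem, some continuous affine function $r-\langle u,\cdot\rangle$ lies between them. Then $r\ge m$, $\|u\|\le\alpha\varepsilon'$ and $(u,r)\in G$. This proves (2).

If $(\mathbf 0,0)\notin G$, the infimum in (2) is positive, since $G$ is closed and $G+\{\mathbf 0\}\times\mathbb R_-=G$. Let $(\mathbf 0,0)\in G$. For $\beta=1$ the infimum is $0$. In Scenarios 3 and 5 it is $+\infty$ if $\sup_tb_t\le0$. It is $0$ there if some $b_s>0$, because $\eta(a_s,b_s)\in G$ for $0<\eta<1$. Scenario 7 is trivial. □

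The relevant condition for stable inconsistency is

$$(SI)\qquad f\equiv+\infty\quad\text{or}\quad(\mathbf 0,0)\in\operatorname{int}G.$$

**Proposition 5** (The interior of $\Pi_i$) *Let $\theta\in\Pi_i$. If $f\equiv+\infty$, then $d(\theta,\Pi_c)=+\infty$. Otherwise,*

$$d(\theta,\Pi_c)=\sup\{\varepsilon>0:\ (\alpha\varepsilon\mathbb B)\times\{\beta\varepsilon\}\subset G\}.\tag{3}$$

*Moreover:*

(i) *In Scenarios 1, 2, 3 and 5,*
$$\theta\in\operatorname{int}\Pi_i\iff f\ge\delta(1+\|\cdot\|)\text{ for some }\delta>0\iff (SI).$$

(ii) *In Scenarios 4 and 6, $\theta\in\operatorname{int}\Pi_i$ if and only if $\inf f>0$, that is, $f\equiv+\infty$ or $(\mathbf 0,r)\in G$ for some $r>0$.*

(iii) *In Scenario 7, $\theta\in\operatorname{int}\Pi_i$.*

*Proof* By Lemma 1(ii), $d(\theta,\Pi_c)=\inf\{\varepsilon>0:F_\varepsilon\ne\emptyset\}$. This settles the case $f\equiv+\infty$.

Otherwise, by Lemma 1(i), the inclusion in (3) means that $f\ge\varepsilon(\alpha\|\cdot\|+\beta)$. This inequality holds if $F_\varepsilon=\emptyset$. Since $f>0$, it implies in turn that $F_{\varepsilon'}=\emptyset$ for all $\varepsilon'<\varepsilon$. This proves (3), and (ii) and (iii) follow.

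For $\alpha=1$, Lemma 1(iii) shows that some $F_\varepsilon$ is empty if and only if $f\ge\delta(1+\|\cdot\|)$ for some $\delta>0$. The latter inequality means that $\delta\mathbb B\times(-\infty,\delta]\subset G$, which gives (i). □

## 5 Dual stability

**Proposition 6** (The interior of $\Delta_c$) *If $\theta\in\Delta_c$, then*

$$d(\theta,\Delta_i)=\begin{cases}0,&\text{in Scenarios 1 and 3, and in Scenarios 2 and 5 if }c\ne\mathbf 0,\\ d(c,X^*\setminus\operatorname{cone}(a)),&\text{in Scenarios 4 and 7,}\\ +\infty,&\text{in Scenario 6, and in Scenarios 2 and 5 if }c=\mathbf 0.\end{cases}\tag{4}$$

*Proof* The first line follows from Proposition 3, after a small perturbation of $c$ if $c=\mathbf 0$. The other two are immediate, since dual consistency means that $c\in\operatorname{cone}(a)$. □

The next result quantifies [7, Proposition 10] and also covers unbounded $a$ in Scenarios 2 and 5.

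**Proposition 7** (The interior of $\Delta_i$) *If $\theta\in\Delta_i$, then*

$$d(\theta,\Delta_c)=\begin{cases}d(\mathbf 0,Z^-),&\text{in Scenarios 1 and 3,}\\ d(\operatorname{conv}(a),\mathbb R_+c),&\text{in Scenarios 2 and 5,}\\ d(c,\operatorname{cone}(a)),&\text{in Scenarios 4 and 7,}\\ +\infty,&\text{in Scenario 6.}\end{cases}\tag{5}$$

*Proof* A multiplier $\lambda\in\mathbb R_+^{(T)}$ is dual feasible for some $\varepsilon$-perturbation if and only if

$$\|c-a(\lambda)\|\le\varepsilon(\alpha|\lambda|+\gamma).$$

Necessity follows from the triangle inequality. For sufficiency, write $c-a(\lambda)=(\alpha|\lambda|+\gamma)w$ with $\|w\|\le\varepsilon$, and take $a'_t=a_t+\alpha w$ and $c'=c-\gamma w$.

It remains to take the infimum over $\lambda$. For $\alpha=\gamma=1$, the points $(a(\lambda)-c)/(|\lambda|+1)$ form a dense subset of $Z^-$. For $\alpha=1$ and $\gamma=0$, the multiplier $\lambda=0$ is excluded because $c\neq\mathbf 0$, and the points $(a(\lambda)-c)/|\lambda|$ form a dense subset of $\operatorname{conv}(a)-\mathbb R_+c$. The remaining cases are clear. □

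## 6 Primal-dual stability

We can now complete Theorems 12 and 13 of [7].

**Theorem 8** (The interiors of $\Theta_{cc}$ and $\Theta_{ii}$) *Let $X$ be an infinite dimensional Banach space and let $\theta=(a,b,c)$ be arbitrary.*

(i) *If $\theta\in\Theta_{pq}$, with $p,q\in\{c,i\}$, then in every scenario*
$$d(\theta,\Theta\setminus\Theta_{pq})=\min\{d(\theta,\Theta\setminus\Pi_p),\ d(\theta,\Theta\setminus\Delta_q)\},$$
*where the two distances on the right are given by Propositions 4–7.*

(ii) *Table 2 gives necessary and sufficient conditions for a parameter of $\Theta_{cc}$, or of $\Theta_{ii}$, to be an interior point of that set.*

(iii) *In Scenarios 1 and 3, and in Scenarios 2 and 5 with $c\ne\mathbf 0$, the set $\Theta_{ci}$ is dense in $\Pi_c$ and the set $\Theta_{ii}$ is dense in $\Pi_i$. In particular, $\operatorname{int}\Theta_{cc}=\operatorname{int}\Theta_{ic}=\emptyset$.*

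**Table 2** Primal-dual stability in the seven scenarios

| Scenario | $\theta\in\Theta_{cc}$ is interior if and only if | $\theta\in\Theta_{ii}$ is interior if and only if |
|---|---|---|
| 1, 3 | never | $(SI)$ and $\mathbf 0\notin\operatorname{cl}Z^-$ |
| 2 | $c=\mathbf 0$ and $(\mathbf 0,0)\notin G$ | $(SI)$ and $d(\operatorname{conv}(a),\mathbb R_+c)>0$ |
| 4 | $(\mathbf 0,0)\notin G$ and $c\in\operatorname{int}\operatorname{cone}(a)$ | $\inf f>0$ and $c\notin\operatorname{cl}\operatorname{cone}(a)$ |
| 5 | $c=\mathbf 0$, and either $(\mathbf 0,0)\notin G$ or $\sup_tb_t\le0$ | $(SI)$ and $d(\operatorname{conv}(a),\mathbb R_+c)>0$ |
| 6 | $(\mathbf 0,0)\notin G$ | $\inf f>0$ |
| 7 | $c\in\operatorname{int}\operatorname{cone}(a)$ | $c\notin\operatorname{cl}\operatorname{cone}(a)$ |

*Proof* Statement (i) holds because $\Theta\setminus\Theta_{pq}=(\Theta\setminus\Pi_p)\cup(\Theta\setminus\Delta_q)$. The column for $\Theta_{cc}$ in Table 2 then follows from Propositions 4 and 6, and the column for $\Theta_{ii}$ from Propositions 5 and 7. Statement (iii) follows from Proposition 3, after a small perturbation of $c$ if $c=\mathbf 0$. □

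For $\Theta_{cc}$, rows 4, 6 and 7, and the case $c=\mathbf 0$ of rows 2 and 5, are due to [7]. So is row 7 for $\Theta_{ii}$. By (iii), the implications in [7, Theorem 12(i)–(iii)] hold vacuously.

The hypotheses of [7, Theorem 13(i)] force $f\equiv+\infty$, so that result covers no problem with bounded data. The next example shows that its criterion also has to change when $a$ is unbounded.

**Example 9** Let $c,v\in X^*$ be linearly independent, and let $T=\mathbb N$, $a_k=kc+v$ and $b_k=k^2$. Then $f\equiv+\infty$ and $d(\operatorname{conv}(a),\mathbb R_+c)\ge d(v,\mathbb Rc)>0$. Hence $\theta\in\operatorname{int}\Theta_{ii}$ in Scenarios 2 and 5, although $c=\lim_ka_k/k\in\operatorname{cl}\operatorname{cone}(a)$.

## 7 Stability of the duality gap

For $\theta\in\Theta_{cc}$, the *duality gap* $g(\theta)$ is the difference between the optimal values of $P$ and $D$, which is finite. Elsewhere $g(\theta):=+\infty$. As in [7], $g$ is *$0$-stable* (*$\infty$-stable*) at $\theta$ if it is identically $0$ (identically $+\infty$) near $\theta$. Thus $\infty$-stability means that $\theta\in\operatorname{int}(\Theta\setminus\Theta_{cc})$.

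**Proposition 10** ($0$-stability with perturbable $a$) *In Scenarios 1 and 3, $g$ is nowhere $0$-stable. In Scenarios 2 and 5, it is $0$-stable at $\theta$ if and only if $c=\mathbf 0$ and $\theta\in\operatorname{int}\Pi_c$.*

*Proof* Since $0$-stability requires $\theta\in\operatorname{int}\Theta_{cc}$, necessity follows from Theorem 8. Conversely, if $c=\mathbf 0$ and $P$ is consistent, then $\lambda=0$ is dual feasible, and both optimal values are $0$ by weak duality. □

In particular, the closedness hypothesis of [7, Proposition 15(iii)] can be dropped.

We turn to $\infty$-stability. When $a$ is fixed, it is observed in [7] that

$$\operatorname{int}(\Theta\setminus\Theta_{cc})=\operatorname{int}\Pi_i\cup\operatorname{int}\Delta_i.\tag{6}$$

From now on $\alpha=1$. The difficulty is that a single perturbation of $a$ must repair both problems. For $x\in X$ and $\varepsilon>0$ we introduce the *truncated right-hand side*

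$$b^{x,\varepsilon}_t:=\max\{b_t-\beta\varepsilon,\ \langle a_t,x\rangle-\varepsilon\|x\|\},\qquad t\in T.$$

Let $\rho(\theta)$ be the infimum of those $\varepsilon>0$ for which there exist $x\in F_\varepsilon$, $\lambda\in\mathbb R_+^{(T)}$ and $c'\in c+\gamma\varepsilon\mathbb B$ such that

$$\|a(\lambda)-c'\|\le\varepsilon|\lambda|,\qquad b^{x,\varepsilon}(\lambda)\le\langle c',x\rangle.\tag{7}$$

**Theorem 11** (The distance to $\Theta_{cc}$) *In Scenarios 1, 2, 3 and 5, every $\theta$ satisfies*

$$\rho(\theta)\le d(\theta,\Theta_{cc})\le3\rho(\theta).$$

*Hence $g$ is $\infty$-stable at $\theta$ if and only if $\rho(\theta)>0$. In Scenarios 2 and 5 with $c=\mathbf 0$, this means that $\theta\in\operatorname{int}\Pi_i$. In Scenarios 2 and 5 with $c\ne\mathbf 0$, it means that for some $\varepsilon>0$*

$$\operatorname{conv}(a,b^{x,\varepsilon})\cap\big((\tau c+\varepsilon\mathbb B)\times(-\infty,\tau\langle c,x\rangle]\big)=\emptyset\quad\text{for all }x\in F_\varepsilon,\ \tau>0.\tag{8}$$

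*Proof* Let $x$ and $\lambda$ be primal and dual feasible for an $\varepsilon$-perturbation $(a',b',c')$. Then $x\in F_\varepsilon$ and $\langle a'_t,x\rangle\ge b_t^{x,\varepsilon}$ for all $t$. Since $a'(\lambda)=c'$, we obtain (7). Thus $\rho(\theta)\le d(\theta,\Theta_{cc})$.

Conversely, let $x$, $\lambda$ and $c'$ be as in (7). We construct a $3\varepsilon$-perturbation in $\Theta_{cc}$. If $\lambda=0$, then $c'=\mathbf 0$ and Lemma 1(ii) suffices. Otherwise put

$$\mu:=\frac{\lambda}{|\lambda|},\qquad e:=\frac{c'-a(\lambda)}{|\lambda|}\in\varepsilon\mathbb B,\qquad b'_t:=b_t-\beta\varepsilon.$$

If $x=\mathbf 0$, then $b'_t\le0$ for all $t$, and we take $a'_t=a_t+e$. If $x\ne\mathbf 0$, define

$$q_t:=\frac{b_t^{x,\varepsilon}-\langle a_t,x\rangle}{\|x\|},\qquad\kappa:=\frac{\langle e,x\rangle}{\|x\|}.$$

These numbers lie in $[-\varepsilon,\varepsilon]$, because $x\in F_\varepsilon$ and $\|e\|\le\varepsilon$. By (7), $q(\mu)\le\kappa\le\varepsilon$. So there is $s\in[0,1]$ such that the numbers $p_t:=(1-s)q_t+s\varepsilon\in[q_t,\varepsilon]$ satisfy $p(\mu)=\kappa$. Set

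$$a'_t:=a_t+e+(p_t-\kappa)j(x).$$

Then $\|a'_t-a_t\|\le3\varepsilon$, $a'(\lambda)=c'$, and

$$\langle a'_t,x\rangle=\langle a_t,x\rangle+p_t\|x\|\ge b_t^{x,\varepsilon}\ge b'_t.$$

Hence $(a',b',c')\in\Theta_{cc}$.

Finally, let $\gamma=0$. If $c=\mathbf 0$, then $\Theta_{cc}=\Pi_c$. If $c\ne\mathbf 0$, then (7) forces $\lambda\ne0$. Dividing by $|\lambda|$ and putting $\tau=1/|\lambda|$, we see that (8) says exactly that (7) has no solution. This property passes from $\varepsilon$ to smaller values, so it holds for some $\varepsilon$ if and only if $\rho(\theta)>0$. □

The next theorem identifies what has to be added to the right-hand side of (6). Consider the following conditions:

**(C1)** $c\notin\operatorname{cl}\operatorname{cone}(a)$.

**(C2)** There is $\delta>0$ such that $\max\{f(x),-\langle c,x\rangle\}\ge\delta(1+\|x\|)$ for all $x\in X$.

**(C3)** There is $\varepsilon>0$ such that $\operatorname{conv}(a,b^{x,\varepsilon})\cap(\varepsilon\mathbb B\times(-\infty,0))=\emptyset$ for all $x\in F_\varepsilon$.

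By Proposition 5, (C2) says that the constraint system of $P$, augmented with $\langle c,x\rangle\ge0$, is stably inconsistent. Condition (C3) does not involve $c$. If it holds for some $\varepsilon$, then it holds for every smaller one.

**Theorem 12** ($\infty$-stability with perturbable $a$) *Consider Scenario 1 or 3 with arbitrary data, or Scenario 2 or 5 with $\{a_t\}_{t\in T}$ bounded. Then $g$ is $\infty$-stable at $\theta$ if and only if either $\theta\in\operatorname{int}\Pi_i\cup\operatorname{int}\Delta_i$ or* (C1), (C2) *and* (C3) *all hold.*

*Proof* In the first two steps $\gamma=1$.

*Step 1: sufficiency.* The case $\theta\in\operatorname{int}\Pi_i\cup\operatorname{int}\Delta_i$ is clear. Assume (C1)–(C3). Choose $\delta>0$ that serves as the constant in both (C2) and (C3) and satisfies $\delta\le d(c,\operatorname{cone}(a))$.

Let $x$, $\lambda$ and $c'$ be as in (7), with $\varepsilon<\delta$. Since $f(x)<\delta(1+\|x\|)$, condition (C2) gives $\langle c,x\rangle\le-\delta(1+\|x\|)$. Therefore

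$$b^{x,\delta}(\lambda)\le b^{x,\varepsilon}(\lambda)\le\langle c',x\rangle<0.$$

Moreover, $\delta\le\|a(\lambda)-c\|\le\varepsilon(|\lambda|+1)$, so $|\lambda|\ge(\delta-\varepsilon)/\varepsilon$. Thus $\mu:=\lambda/|\lambda|$ satisfies $b^{x,\delta}(\mu)<0$ and

$$\|a(\mu)\|\le\varepsilon+\frac{\varepsilon(\|c\|+\varepsilon)}{\delta-\varepsilon}.$$

Since $x\in F_\delta$, this contradicts (C3) for all sufficiently small $\varepsilon$. Hence $\rho(\theta)>0$.

*Step 2: necessity.* Let $\theta\in\operatorname{cl}\Pi_c\cap\operatorname{cl}\Delta_c$. We show that $\theta\in\operatorname{cl}\Theta_{cc}$ if one of the three conditions fails. Let $0<\varepsilon<1$ be arbitrary.

Suppose that (C1) fails. Choose $\lambda$ with $\|a(\lambda)-c\|\le\varepsilon$, and then choose $(a',b',c)\in\Pi_c$ within distance $\varepsilon/(1+|\lambda|)$ of $\theta$. The triplet $(a',b',a'(\lambda))$ is a $2\varepsilon$-perturbation lying in $\Theta_{cc}$.

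Suppose that (C1) holds and (C2) fails. By the proof of Proposition 7, there are $\lambda^n$ with $\|a(\lambda^n)-c\|/(1+|\lambda^n|)\to0$. Condition (C1) forces $|\lambda^n|\to\infty$, so $\mathbf 0\in\operatorname{cl}\operatorname{conv}(a)$. Pick $u\in\operatorname{conv}(a)$ with $\|u\|\le\varepsilon^2$. By Lemma 1(iii) and the failure of (C2), some $x$ satisfies

$$f(x)\le\varepsilon^2\|x\|,\qquad\langle c,x\rangle\ge-\varepsilon^2\|x\|.$$

Put $c':=c+3\varepsilon j(x)$ and $a'_t:=a_t-u+\varepsilon c'$. Then $\varepsilon c'\in\operatorname{conv}(a')$ and $\langle c',x\rangle\ge2\varepsilon\|x\|$. The latter inequality gives

$$\langle a'_t,x\rangle\ge\langle a_t,x\rangle+\varepsilon^2\|x\|\ge b_t.$$

So $(a',b,c')\in\Theta_{cc}$, and this triplet tends to $\theta$ as $\varepsilon\to0$.

Suppose that (C3) fails. Then there are $x\in F_\varepsilon$ and $\mu\in S$ with $\|a(\mu)\|\le\varepsilon$ and $b^{x,\varepsilon}(\mu)<0$. For large $s$, the choice $\lambda=s\mu$, $c'=c$ satisfies (7) with $2\varepsilon$ in place of $\varepsilon$. Hence $\rho(\theta)=0$, and Theorem 11 applies.

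*Step 3: Scenarios 2 and 5.* Conditions (C1)–(C3) and membership in $\operatorname{cl}\Pi_c$ do not depend on $\gamma$. It suffices to show that, for bounded $a$, membership in $\operatorname{cl}\Delta_c$ and in $\operatorname{cl}\Theta_{cc}$ does not depend on $\gamma$ either.

If $c=\mathbf 0$, then for both values of $\gamma$ we have $\theta\in\Delta_c$, and $\theta\in\operatorname{cl}\Theta_{cc}$ exactly when $\theta\in\operatorname{cl}\Pi_c$.

Let $c\ne\mathbf 0$, fix $v\in X$ with $\langle c,v\rangle=1$, and let $(a^n,b^n,c^n)\to\theta$. For large $n$, the operators

$$L_nx:=x+\frac{\langle c-c^n,x\rangle}{\langle c^n,v\rangle}\,v$$

are invertible and satisfy $L_n^*c^n=c$. They converge in norm to the identity. The triplet $((L_n^*a^n_t)_{t\in T},b^n,c)$ has the same primal and dual states as $(a^n,b^n,c^n)$, and it converges to $\theta$ because $a$ is bounded. Thus perturbations of $c$ can be dispensed with. □

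When the data are bounded and $b$ may be perturbed, the truncation can be eliminated. In this case $\inf f>0$ means that $(\mathbf 0,r)\in\operatorname{cl}^*\operatorname{conv}(a,b)$ for some $r>0$, so all the conditions below concern convex hulls. Conditions on $Z^+$ and $\operatorname{conv}(a,b)$ play a similar role for solvability in LSIP [3,4]. Here both norm and weak\* closures occur.

**Corollary 13** ($\infty$-stability with bounded data) *Let $a$ and $b$ be bounded. In Scenarios 1 and 2, $g$ is $\infty$-stable at $\theta$ if and only if at least one of the following statements holds:*

(i) *$\inf f>0$ and $\mathbf 0\in\operatorname{int}\operatorname{cl}^*\operatorname{conv}(a)$.*

(ii) *$\mathbf 0\notin\operatorname{cl}Z^-$.*

(iii) *$\inf f>0$, $\mathbf 0\in\operatorname{int}\operatorname{cl}^*Z^+$, and*
$$\operatorname{cl}\operatorname{conv}(a,b)\cap(\{\mathbf 0\}\times\mathbb R_-)=\emptyset.\tag{9}$$

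*Proof* The function $f$ differs by a bounded amount from $\sigma(x):=\sup_t\langle a_t,-x\rangle$. Moreover, $\sigma\ge\delta\|\cdot\|$ if and only if $\delta\mathbb B\subset\operatorname{cl}^*\operatorname{conv}(a)$. By Proposition 5, (i) is therefore equivalent to $\theta\in\operatorname{int}\Pi_i$. The same argument shows that, when $\inf f>0$, (C2) is equivalent to $\mathbf 0\in\operatorname{int}\operatorname{cl}^*Z^+$. By Proposition 7 and Step 3 above, (ii) is equivalent to $\theta\in\operatorname{int}\Delta_i$.

We may thus assume $\theta\in\operatorname{cl}\Pi_c\cap\operatorname{cl}\Delta_c$, and must prove that $\infty$-stability is equivalent to (iii).

If $\inf f\le0$, both fail. Indeed, for every $\varepsilon>0$ the parameter $(a,b-\varepsilon,c)$ satisfies the strong Slater condition, so it belongs to $\operatorname{int}\Pi_c\cap\operatorname{cl}\Delta_c\subset\operatorname{cl}\Theta_{cc}$.

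Let $\inf f>0$ and choose $x_n\in F_{1/n}$. Then $R_n:=\|x_n\|\to\infty$. The set

$$\{u\in X^*:\liminf_n\langle u,x_n\rangle/R_n\ge0\}$$

is a closed convex cone containing every $a_t$. Under (C2) it does not contain $c$. Thus (C2) implies (C1), and by Theorem 12 it remains to show that (C3) is equivalent to (9).

If (9) holds, the boundedness of $b$ gives $\varepsilon>0$ such that $b(\mu)\ge\varepsilon$ whenever $\mu\in S$ and $\|a(\mu)\|\le\varepsilon$. Since $b^{x,\varepsilon}(\mu)\ge b(\mu)-\varepsilon$, (C3) follows.

If (9) fails, take $\mu^n\in S$ with $(a(\mu^n),b(\mu^n))\to(\mathbf 0,r)$, where $r\le0$, and fix $\varepsilon>0$. For large $n$, the numbers $p^n_t:=(\langle a_t,x_n\rangle-b_t)/R_n$ are at least $-2/n$. Also, $p^n(\mu^n)\to0$. By Markov's inequality applied to $p^n+2/n$, the $\mu^n$-mass of $\{t:p_t^n>\varepsilon/2\}$ tends to $0$.

Delete these indices and renormalize to obtain $\nu^n\in S$. Since the data are bounded, $(a(\nu^n),b(\nu^n))\to(\mathbf 0,r)$. When $R_n\ge2$, every $t$ in the support of $\nu^n$ satisfies

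$$\langle a_t,x_n\rangle-\varepsilon R_n\le b_t-\varepsilon R_n/2\le b_t-\varepsilon.$$

Hence, for large $n$, we have $x_n\in F_\varepsilon$, $\|a(\nu^n)\|\le\varepsilon$ and $b^{x_n,\varepsilon}(\nu^n)=b(\nu^n)-\varepsilon<0$. As $\varepsilon$ was arbitrary, (C3) fails. □

The proofs of Theorems 11 and 12 and Corollary 13 do not use $\dim X=\infty$, so these results also hold in LSIP.

All the distances in Propositions 4–7 depend only on $\operatorname{conv}(a,b)$ and $c$. The next example shows that no general characterization of $\infty$-stability can have this form. It also shows that (6) fails in each scenario with perturbable $a$.

**Example 14** Let $X=\mathbb R\times Y$ with the maximum norm, where $Y$ is an infinite dimensional Banach space. Write $x=(y,z)$ and let $\langle c,x\rangle=-y$. Let $\theta^1$ have the constraints

$$\langle w,z\rangle\ge1\quad(w\in Y^*,\ \|w\|\le1),\qquad\quad y\ge-k\quad(k=0,1,2,\dots),$$

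where each constraint of the second group is listed twice. Obtain $\theta^2$ by replacing, for each $k\ge1$, the second copy of $y\ge-k$ with

$$y/k\ge-1-1/k.\tag{10}$$

Constraint (10) is the convex combination of $y\ge-2k$ and $0\ge1$ with weights $1/k$ and $1-1/k$. So $\theta^1$ and $\theta^2$ have the same index set, the same $c$ and the same set $\operatorname{conv}(a,b)$.

We claim that $g$ is $\infty$-stable at $\theta^1$ in Scenario 1, and hence in every scenario. If $x$ is feasible for a $\frac14$-perturbation $(a',b',c')$ of $\theta^1$, then

$$f(x)=\max\{1+\|z\|,-y\}\le(1+\|x\|)/4.$$

This gives $\|x\|\ge3$ and $f(x)\le\|x\|/3$, so $\|x\|=y$. Consequently $\langle a'_t,x\rangle\ge b_t'\ge3/4$ in the first group, and $\langle a'_t,x\rangle\ge3y/4$ in the second. Since $\langle c',x\rangle\le-3y/4$, we conclude that $c'\notin\operatorname{cone}(a')$.

In contrast, $g$ is not $\infty$-stable at $\theta^2$ in any of Scenarios 1, 2, 3 and 5. Given $k\ge1$, add $y/k$ to each left-hand side in the first group, and reverse the sign of the left-hand side of the $k$-th constraint (10). This changes $a$ by at most $2/k$. The point $(k,\mathbf 0)$ becomes feasible, and $c$ is $k$ times the reversed functional.

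In particular $\theta^2\in\operatorname{cl}\Pi_c\cap\operatorname{cl}\Delta_c$. By Propositions 5 and 7 the same holds for $\theta^1$, so (6) fails at $\theta^1$. Keeping only $k=0$ in $\theta^1$ gives bounded data that satisfy statement (iii) of Corollary 13, but neither (i) nor (ii).

Finally, the boundedness of $a$ cannot be removed from Theorem 12 in Scenarios 2 and 5. For unbounded $a$, these scenarios are covered by Theorem 11.

**Example 15** In the same space, let $\langle c,x\rangle=y$, and consider the constraints $y\ge1$ (index $0$) and $-ky\ge0$ (index $k\ge1$). Then $\theta\in\Delta_c$, so (C1) fails. Also $\theta\in\operatorname{cl}\Pi_c$, because $f(0,z)=1$ for all $z$.

Suppose that $x=(y,z)$ and $\lambda$ are primal and dual feasible for a $\frac14$-perturbation with $c$ fixed, and put $s:=\sum_{k\ge1}\lambda_k$. Since $f(x)<+\infty$, we have $y\le0$. Weak duality gives $0\ge y\ge\frac34\lambda_0-\frac14s$, so $s\ge3\lambda_0$. Evaluating the dual constraint at $(1,\mathbf 0)$ gives

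$$1\le\tfrac54\lambda_0-\tfrac34s\le0,$$

a contradiction. Thus $g$ is $\infty$-stable at $\theta$ in Scenarios 2 and 5, although by Theorem 12 it is not so in Scenarios 1 and 3.

## References

1. Cánovas, M.J., López, M.A., Mordukhovich, B.S., Parra, J.: Variational analysis in semi-infinite and infinite programming. I. Stability of linear inequality systems of feasible solutions. SIAM J. Optim. **20**, 1504–1526 (2009)
2. Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems. Math. Program. **103**, 95–126 (2005)
3. Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Ill-posedness with respect to the solvability in linear optimization. Linear Algebra Appl. **416**, 520–540 (2006)
4. Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Sufficient conditions for total ill-posedness in linear semi-infinite optimization. Eur. J. Oper. Res. **181**, 1126–1136 (2007)
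5. Dunford, N., Schwartz, J.T.: Linear Operators. Part I: General Theory. Interscience, New York (1958)
6. Goberna, M.A., López, M.A.: Linear Semi-infinite Optimization. Wiley, Chichester (1998)
7. Goberna, M.A., López, M.A., Ridolfi, A.B., Vera de Serio, V.N.: A note on primal-dual stability in infinite linear programming. Optim. Lett. **14**, 2247–2263 (2020)
8. Goberna, M.A., Ridolfi, A.B., Vera de Serio, V.N.: Stability of the duality gap in linear optimization. Set-Valued Var. Anal. **25**, 617–636 (2017)
9. Goberna, M.A., Todorov, M.I.: Primal-dual stability in continuous linear optimization. Math. Program. **116**, 129–146 (2009)
10. Hantoute, A., López, M.A.: Characterization of total ill-posedness in linear semi-infinite optimization. J. Comput. Appl. Math. **217**, 350–364 (2008)
11. Nunez, M.A.: A characterization of ill-posed data instances for convex programming. Math. Program. **91**, 375–390 (2002)
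12. Ochoa, P.D., Vera de Serio, V.N.: Stability of the primal-dual partition in linear semi-infinite programming. Optimization **61**, 1449–1465 (2012)
13. Oettli, W., Prager, W.: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. **6**, 405–409 (1964)
14. Renegar, J.: Some perturbation theory for linear programming. Math. Program. **65**, 73–91 (1994)
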